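\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{setspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{{\bf The Symmetric Four-Party Equilibrium of Downsian Competition for the Myerson Value:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Four parties choose platforms on the unit interval, facing uniformly distributed voters. Each maximizes its Myerson value in the resulting legislature, where a link joins any two parties whose platforms are within distance $d\in(0,1/2)$. The main result of \citet{kishishita2026} is that this game has exactly one symmetric pure-strategy equilibrium, with a pair of parties at each of the points $(1\pm d)/2$. This paper gives a short, self-contained proof. Existence follows by counting the coalitions to which a deviator can contribute. Uniqueness follows from one observation: at every other symmetric profile, the leftmost party gains by moving just to the left or just to the right of the second party. Comparisons of marginal contributions replace the original network-by-network evaluation of payoffs.
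\begin{description}
\item[Keywords:] spatial competition; Myerson value; voting power; monotonicity; four-party system
\item[JEL classification codes:] D72; C71; C72
\end{description}
\end{abstract}

\newpage
\begin{spacing}{1.2}

\section{Introduction}
In the spatial model of \citet{downs1957}, a platform is a means of attracting votes. Under proportional representation it also decides with whom a party can govern. \citet{kishishita2026} brings both roles into one game. Platforms determine seat shares, parties within distance $d$ of each other can negotiate, and every party seeks the largest \citet{myerson1977} value. The main result of that paper, its Proposition 3, concerns four parties, a uniform electorate, and $0<d<1/2$. It states that
\[
x^*=\left(\frac{1-d}{2},\frac{1-d}{2},\frac{1+d}{2},\frac{1+d}{2}\right)
\]
is a pure-strategy equilibrium, and the only one that is symmetric about the median.

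The original proof, which is the only one I know of, proceeds by enumeration. For uniqueness, it treats five network configurations of unpaired parties and two of paired parties. For existence, it divides the possible deviations into six ranges. Most of these cases require a separate evaluation of one or more Myerson values.

I prove the same statement while evaluating only one payoff exactly, apart from the zero payoff of an isolated minority party. This is the payoff at $x^*$, which is $1/4$ by symmetry. The rest of the argument has two steps.

First, existence is a matter of counting. A party that leaves $x^*$ can contribute only to coalitions of one or two rivals. There are six such coalitions, each of weight $1/12$, and its contribution to at least three of them is zero.

Second, uniqueness needs one deviator and two moves. If the two inner parties are less than $d$ apart, the leftmost party moves just to the left of the second party. It gains votes and loses no link, and no rival gains votes. A monotonicity argument then shows that the move pays, whatever the network is. If the inner parties are at least $d$ apart and the profile is not $x^*$, the leftmost party moves just to the right of the second party, and the two acquire a strict majority.

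\paragraph{Related literature}
The model and the result are due to \citet{kishishita2026}. Both of my moves occur in particular cases of the original proof, and my bound on outward deviations from $x^*$ is a coarser form of the one given there. The contribution here is to show that these two moves cover every symmetric profile other than $x^*$, and that monotonicity and counting make the exact payoffs unnecessary. The argument also repairs one case of the original proof (see footnote \ref{fn:repair}).

The monotonicity idea comes from the literature on values and voting power. \citet{myerson1977} shows that, in a superadditive game, a new link cannot hurt the players it joins. Comparing Shapley values one marginal contribution at a time is the strong monotonicity of \citet{young1985}. \citet{felsenthal1995} examine how power indices respond to transfers of voting weight, and \citet{napel2012} study monotonicity when communication is restricted. The elementary version needed here is proved in Lemma \ref{lem}.

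In location theory, the move of a peripheral competitor toward its nearest rival is familiar from \citet{eaton1975}. With four vote maximizers and uniform voters, the equilibrium has pairs at the quartiles; see also \citet{cox1987}. The first of my two moves is this classical one.

\section{Model}
The game is the four-party game of \citet{kishishita2026}.

\subsection{Electoral Competition}
The parties in $N=\{1,2,3,4\}$ simultaneously announce platforms $x_1,\dots,x_4\in[0,1]$. A unit mass of voters is spread uniformly over $[0,1]$. Every voter supports a nearest platform, and parties with the same platform divide its supporters equally. Party $i$'s share of the votes, and hence of the seats, is $m_i$. These shares are always strictly positive and sum to one.

\subsection{Communication Network and the Myerson Value}
\paragraph{Voting game}
Call $S\subseteq N$ \emph{winning} if $\sum_{i\in S}m_i>1/2$ and \emph{losing} if $\sum_{i\in S}m_i<1/2$. Thus, a coalition is winning exactly when its complement is losing. The worth $v(S)$ is $1$ if $S$ is winning, $0$ if $S$ is losing, and $1/2$ if $S$ holds exactly half of the seats.\footnote{The proofs use only that the worth of a tied coalition is a fixed number in $[0,1/2]$. They therefore also cover the strict-majority variant mentioned by \citet[footnote 6]{kishishita2026}.}

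\paragraph{Network and payoffs}
Fix $d\in(0,1/2)$. In the network $g$, distinct parties $i$ and $j$ are \emph{linked} when $|x_i-x_j|\le d$. Connectedness and components of a coalition $S$ refer to the subgraph induced on $S$. Let $v^g(S)$ be the sum of $v(C)$ over the components $C$ of $S$. The payoff $\mu_i$ of party $i$ is its Myerson value, that is, its \citet{shapley1953} value in the game $v^g$.

Only party 1 will deviate in the proofs. For $S\subseteq\{2,3,4\}$, denote its marginal contribution by
\[
\Delta(S):=v^g(S\cup\{1\})-v^g(S),
\]
and write $\Delta(23)$ for $\Delta(\{2,3\})$, and so on. With four players, the definition of the Shapley value reads
\begin{equation}\label{eq:value}
\mu_1=\frac{\Delta(\emptyset)+\Delta(234)}{4}
+\frac{\Delta(2)+\Delta(3)+\Delta(4)+\Delta(23)+\Delta(24)+\Delta(34)}{12}.
\end{equation}

\subsection{Equilibrium Concept}
An equilibrium is a Nash equilibrium in pure strategies, with deviations allowed to any point of $[0,1]$. A profile is \emph{symmetric} if it has the form $(s,t,1-t,1-s)$ for some $0\le s\le t\le1/2$.

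\section{Equilibrium}
Put $a:=(1-d)/2$ and $b:=(1+d)/2$. Then $b-a=d$, and the assumption $d<1/2$ says that $a>1/4$. All proofs are given in the Appendix.

\subsection{Four-Party System}

\begin{proposition}[{\citealp[Proposition 3]{kishishita2026}}]\label{prp:main}
With four parties, uniformly distributed voters, and any $d\in(0,1/2)$, the profile $x^*=(a,a,b,b)$ is a pure-strategy Nash equilibrium, and no other symmetric profile is.
\end{proposition}

To see why the gap must equal $d$, consider the two sides of party 2's platform $t$. Just to the left of $t$, party 1 collects the whole left flank. When $1-2t<d$, it can do so while being linked to party 3, and the two then command a majority. Nothing is given up in exchange, so the rest of the network is irrelevant.\footnote{\label{fn:repair}This covers the complete network with $s<t$, which is Case 5 of Step 1 in the original proof. There, party 2 moves to $t-\varepsilon$ and is said to gain $\varepsilon/2$ votes. However, when $s<t<1/2$, a party anywhere strictly between $s$ and $1-t$ receives $(1-s-t)/2$. The move in fact lowers party 2's payoff from $1/6$ to $1/12$, so a different deviation is needed.}

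Just to the right of $t$, party 1 pushes the boundary of the left pair's electorate past the median. When $1-2t>d$, this turns a tied pair into a winning one. When $1-2t=d$ and $s<t$, it also gives party 1 a link to party 3.

At $x^*$, both moves fail. The move to the left breaks the links to the right pair. The move to the right surrenders the flank and brings no new link.

\subsection{Application: Non-Uniform Electorates}
The proof uses only a few inequalities between vote shares, so it carries over to other electorates.

\begin{proposition}\label{prp:general}
Let voters have a continuous, strictly increasing distribution function $F$ on $[0,1]$, with $F(1-z)=1-F(z)$ and with $\log F$ concave on $(0,1]$. If $d\in(0,1/2)$ and $F(a)>1/4$, then $(a,a,b,b)$ is the unique symmetric pure-strategy Nash equilibrium of the four-party game.
\end{proposition}

The condition $F(a)>1/4$ means that $d$ is smaller than the interquartile range of the electorate. Within this class, the equilibrium platforms depend on $d$ alone.

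\section{Concluding Remarks}
The four-party result rests on two moves by one party and on a count of the coalitions to which a deviator can contribute. Like the original, the argument leaves asymmetric and mixed equilibria aside. The monotonicity in Lemma \ref{lem} does not depend on the number of parties, so it may be useful for systems with five or more parties, which \citet{kishishita2026} leaves for future work.

\newpage
\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition \ref{prp:main}}

\begin{lemma}\label{lem}
Let $S\subseteq\{2,3,4\}$.
\begin{enumerate}[(i)]
\item $0\le\Delta(S)\le1$.
\item If party 1 moves so that it loses no link and no rival gains votes, then $\Delta(S)$ does not decrease.
\item Suppose $\{1\}$ is losing. Then $\Delta(S)=0$ if party 1 has no link to $S$, if $S\cup\{1\}$ is losing, or if $S$ is connected and winning.
\end{enumerate}
\end{lemma}

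\begin{proof}
Let $C_1,\dots,C_k$, with $k\ge0$, be the components of $S$ to which party 1 has a link. Then
\begin{equation}\label{eq:merge}
\Delta(S)=v(\{1\}\cup C_1\cup\dots\cup C_k)-\sum_{j=1}^k v(C_j).
\end{equation}
The game $v$ is superadditive: it is monotone, and two disjoint coalitions of positive worth must each hold exactly half of the seats. This gives (i). It also shows that adding a component to the list, which is all that a new link can do, does not lower \eqref{eq:merge}. A transfer of votes from rivals to party 1 neither lowers the first term nor raises the sum, so (ii) follows. Part (iii) can be read off \eqref{eq:merge}.
\end{proof}

\paragraph{Step 1: $x^*$ is an equilibrium.}
At $x^*$, the network is complete and the shares are equal, so the parties divide $v^g(N)=1$ equally. By symmetry, it suffices to show that $\mu_1\le1/4$ after party 1 moves to any $y\ne a$. Its three rivals remain pairwise linked, and $m_3=m_4$.

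If $y<a$, then $m_1=(y+a)/2<1/2$ and party 1 is linked to neither 3 nor 4. By Lemma \ref{lem}(iii),
\[
\Delta(3)=\Delta(4)=\Delta(34)=0.
\]

If $y>a$, then $m_1<m_2$. Indeed, $m_1=d/2<1/4<a<m_2$ when $y<b$, and $m_2=1/2$ when $y\ge b$. Since $m_3=m_4$, the coalitions $\{1,3\}$ and $\{1,4\}$ are losing, and their complements $\{2,4\}$ and $\{2,3\}$ are winning. By Lemma \ref{lem}(iii),
\[
\Delta(3)=\Delta(4)=\Delta(23)=\Delta(24)=0.
\]

In both cases $\{1\}$ is losing, so also $\Delta(\emptyset)=\Delta(234)=0$. Hence \eqref{eq:value} gives $\mu_1\le3/12$.

\paragraph{Step 2: No other symmetric profile is an equilibrium.}
Let $x=(s,t,1-t,1-s)\ne x^*$. By reflection, $m_1=m_4$ and $m_2=m_3$. Thus $\{1,2\}$, $\{1,3\}$, and $\{2,4\}$ each hold exactly half of the seats, and every single party is losing. Below, $\varepsilon>0$ is sufficiently small, and primes denote quantities after party 1 has moved.

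\paragraph{Case 1: $1-2t<d$.}
Move party 1 to $t-\varepsilon$. It is then linked to parties 2 and 3. It also keeps any link it had to party 4: if $s<t$ it has moved toward party 4, and if $s=t$ parties 3 and 4 share a platform.

Its old share was $(s+t)/2$ if $s<t$, and $1/4$ if $s=t$. Either number is less than $t$, because $t>a>1/4$. Its new share $t-\varepsilon/2$ is therefore larger. The gain comes in equal parts from the rivals located at $t$, which include party 2, and the other rivals are unaffected. By Lemma \ref{lem}(ii), no marginal contribution decreases.

Moreover, $m_2'+m_4'<1/2$, so $\{1,3\}$ is now winning, while $\{3\}$ is still losing. Hence $\Delta'(3)=1$, whereas $\Delta(3)\le v(\{1,3\})\le1/2$. It follows that $\mu_1'>\mu_1$.

\paragraph{Case 2: $1-2t\ge d$.}
Since $x\ne x^*$,
\[
x_3-x_1=x_4-x_2=(1-2t)+(t-s)>d.
\]
Thus, parties 2 and 4 are not linked, and party 1 can be linked only to party 2. By \eqref{eq:merge},
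\begin{equation}\label{eq:before}
\Delta(S)=0\ \text{ if }2\notin S,\qquad
\Delta(S)\le v(\{1,2\})\le\tfrac12\ \text{ if }2\in S.
\end{equation}
Move party 1 to $t+\varepsilon$, where it is linked to party 2 but not to party 4. Now
\begin{equation}\label{eq:after}
m_2'=t+\frac\varepsilon2<\frac12<\frac12+\frac\varepsilon2=m_1'+m_2'.
\end{equation}

If $1-2t>d$, party 1's only link after the move is to party 2. Then $\Delta'(S)=1$ whenever $2\in S$, and comparison with \eqref{eq:before} gives $\mu_1'>\mu_1$.

If $1-2t=d$, we still have $\Delta'(2)=\Delta'(24)=1$. This is already a gain if party 1 was isolated, for then $\mu_1=0$. Otherwise $t-s\le d$, so $\{2,3,4\}$ was connected and winning. Then $\Delta(234)=0$, and \eqref{eq:before} gives $\mu_1\le1/8$. After the move, $\{3,4\}$ and $\{1,3,4\}$ are both connected, and by \eqref{eq:after} the first is losing and the second winning. Hence $\Delta'(34)=1$ as well, and $\mu_1'\ge3/12>\mu_1$.
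\hspace*{\fill}$\Box$

\subsection{Proof of Proposition \ref{prp:general}}
Shares remain positive, the reflection symmetry is preserved, and $F(z)-1/2$ has the sign of $z-1/2$. Hence only two comparisons in the preceding proof need a new justification.

The first is $m_1<m_2$ for $a<y<b$ in Step 1. Put $z=(a+y)/2>a$. By concavity of $\log F$,
\[
\frac{m_1+m_2}{m_2}=\frac{F(z+d/2)}{F(z)}\le\frac{F(a+d/2)}{F(a)}=\frac{1}{2F(a)}<2.
\]

The second is the gain in votes in Case 1 of Step 2. The old share, $F((s+t)/2)$ if $s<t$ and $1/4$ if $s=t$, is less than $F(t)$, because $F(t)>F(a)>1/4$. The new share $F(t-\varepsilon/2)$ tends to $F(t)$ as $\varepsilon\to0$.
\hspace*{\fill}$\Box$

\end{spacing}
\end{document}
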